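# The Approximability of Optimal Misreporting in Multi-Resource Fog Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fog market of Nguyen, Le and Bhargava is not strategy-proof, and its designers discourage manipulation by keeping the services' data private. We ask how much an efficient service could gain if that data leaked, and how much it can gain without it. We consider one strategic service with a fixed budget and truthful rivals. Truth-telling always secures half of the utility of the best misreport. Whether an efficient strategy can guarantee a larger fraction depends on three features of the market: several fog nodes, several resource types, and utility limits. With at most one feature, it can. With one resource type and no limits, a report computed from the service's own values and the prices that prevail in its absence secures $19/27-\varepsilon$ of the optimum. With one node and no limits, the optimum is given by a convex program. With any two features, the fraction $1/2$ is optimal in the worst case. Even a fully informed service cannot efficiently gain a factor $1+\varepsilon$ when promised that a factor $2-\varepsilon$ is available. This holds unless P = NP for many nodes with two resource types and no limits, and for one node with many resource types and limits. For many single-resource nodes with limits, we also assume the Small Set Expansion Hypothesis.

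## I. Introduction

A fog network consists of many small fog nodes (FNs), whose processors, memory and bandwidth are shared by competing services. Nguyen, Le and Bhargava [1] divide these resources through a Fisher market. A request needs resources in fixed proportions, it can be served at several FNs, and a service may have a limited number of requests. The platform selects a non-wasteful and frugal market equilibrium (ME), which is fair and solves a convex program.

A service can profit from misreporting in this market. The remedy proposed in [1] is privacy. A distributed algorithm broadcasts prices and aggregates while masking individual demands, and an example shows a service exploiting its knowledge of a rival's utility. This remedy presumes that public prices are of little use to a manipulator and that private data would be of much use. We examine both presumptions.

Earlier work measures manipulability by the *incentive ratio*, the largest factor by which a fully informed buyer with unlimited computing power can raise its utility. The ratio is 2 for Leontief markets [2] and for linear markets [3], and the same bound holds in the fog market. It therefore does not separate these markets. They turn out to differ sharply once the manipulator has to compute its report, as Table I shows.

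**Table I.** Fraction of the best misreport's utility that can be guaranteed in polynomial time.

| FNs | Resource types | Limits | Fraction |
|---|---|---|---|
| one | one | allowed | $1$, by truth-telling |
| one | many | none | $1-\varepsilon$ |
| many | one | none | at least $19/27-\varepsilon$, from prices alone |
| many | two | none | exactly $1/2$, if P ≠ NP |
| one | many | allowed | exactly $1/2$, if P ≠ NP |
| many | one | allowed | exactly $1/2$, if P ≠ NP and SSEH holds |

Here SSEH is the Small Set Expansion Hypothesis. The contributions are the following.

- *Manipulation without private data.* In a linear market, reporting the geometric mean of one's values and the rivals' stand-alone prices secures $19/27$ of the fully informed optimum. The loss is slightly larger, by an arbitrarily small amount, if some FN interests no rival.
- *Tight hardness with full data.* With two resource types per FN and equal budgets, it is NP-hard to tell whether a service can almost double its utility or can gain almost nothing. The same holds for one FN with many resource types and utility limits.
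- *A classification.* Together with the remaining cases, these results show that $1/2$ can be beaten exactly when at most one of the three features is present, under the assumptions in Table I.

Section II sets up the problem. Sections III and IV treat the tractable and the hard markets, and Section V works through an example. Related work and conclusions follow in Sections VI and VII. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ FNs and $R$ resource types. A *good* is one resource type at one FN. The vector of capacities is $C>0$, and $e_g$ denotes one unit of good $g$.

Service $i\in\{0,1,\dots,N\}$, where $N\ge1$, has a budget $B_i>0$, a utility limit $D_i\in(0,\infty]$, and a nonempty set $\mathcal A_i$ of acceptable FNs. For each $j\in\mathcal A_i$ it has a nonzero *base demand* $a_{i,j}\ge0$, supported on the goods of FN $j$. Its utility for a bundle $x$ is

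$$u_i(x)=\min\Big\{D_i,\ \sum_{j\in\mathcal A_i}\ \min_{r:\,a_{i,j,r}>0}\frac{x_{j,r}}{a_{i,j,r}}\Big\}.$$

Zero entries and restricted sets $\mathcal A_i$ are both permitted in [1], and our reductions use both.

At prices $p\ge0$, one request costs service $i$ the amount $c_i(p)=\min_{j\in\mathcal A_i}p\cdot a_{i,j}$.

**Definition 2.1.** Prices $p\ge 0$ and bundles $x^i=\sum_j y_{i,j}a_{i,j}$, with $y\ge 0$, form a (non-wasteful and frugal) *ME* if:

- each service uses only its cheapest FNs, and $\sum_jy_{i,j}=\min\{D_i,B_i/c_i(p)\}<\infty$;
- $\sum_ix^i\le C$, with equality for every good of positive price.

By [1, Theorem 3.4], an ME exists and the utilities are the same in all MEs. The ME allocations are exactly the maximizers of $\sum_iB_i\ln\sum_jy_{i,j}$ subject to the capacities and limits.

### B. The Misreporting Problem

Service 0 is strategic. The others, called *rivals*, are truthful. Budgets cannot be misreported, and we scale money so that $B_0=1$. A *report* is any choice of acceptable FNs, base demands and limit for service 0. A pair $(p,x)$ is *attainable* if it consists of the prices and service 0's bundle in an ME under some report.

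Let $\mathsf{TRUE}$ be the utility of service 0 when it is truthful, and let

$$\mathsf{OPT}=\sup\{u_0(x):(p,x)\text{ is attainable}\}.$$

A report *guarantees* $t$ if $u_0(x)\ge t$ in every ME under that report.

**Problem Statement:** Given a market with rational data, find in polynomial time a report that guarantees as large a fraction of $\mathsf{OPT}$ as possible.

Since $\mathsf{OPT}$ uses the best ME and a guarantee uses the worst, our results do not depend on how the platform breaks ties.

### C. The Rivals' Potential

We use the Eisenberg–Gale dual of the rivals' market, as in [6], [8]:

$$\Phi(p)=p\cdot C+\sum_{i\ge1}\psi_i(c_i(p)),\qquad \psi_i(c)=\sup_{0<y\le D_i}(B_i\ln y-cy).$$

This function is convex and may take the value $+\infty$.

**Lemma 2.2.** *If $(p,x)$ is attainable, then $p\cdot x\le1$, $\Phi(p)$ is finite, and*

$$\Phi(p')\ge\Phi(p)+x\cdot(p'-p)\qquad\text{for all }p'\ge0.\tag{1}$$

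*Proof.* The budget bound is part of Definition 2.1. The quantity $y_i=\sum_jy_{i,j}$ attains the supremum in $\psi_i(c_i(p))$. Moreover $c_i(p)y_i=p\cdot x^i$ and $c_i(p')y_i\le p'\cdot x^i$. Hence

$$\psi_i(c_i(p'))\ge\psi_i(c_i(p))-x^i\cdot(p'-p).\tag{2}$$

Sum over the rivals, and note that $C-\sum_{i\ge1}x^i=x+w$ with $w\ge0$ and $p\cdot w=0$. ∎

The lemma extends the bound of [2], [3] to the fog market.

**Proposition 2.3.** *In every market, $\mathsf{OPT}\le2\,\mathsf{TRUE}$. If $M=R=1$, then $\mathsf{OPT}=\mathsf{TRUE}$.*

*Proof.* Let $(p^*,x^*)$ be a truthful pair and $(p,x)$ any attainable pair. We may assume $\mathsf{TRUE}<D_0$, so that $\mathsf{TRUE}=1/c_0(p^*)$ and $p^*\cdot x^*=1$. Applying (1) in both directions gives $(p-p^*)\cdot(x-x^*)\ge0$. Thus $p^*\cdot x\le2$, and $u_0(x)\le p^*\cdot x/c_0(p^*)\le2\,\mathsf{TRUE}$. With a single good, $x>x^*$ would force $p\ge p^*$ and so $px>1$. ∎

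## III. Markets with Efficient Manipulation

### A. One Resource Type and No Limits

Here utilities are linear. Normalize all capacities to 1 and write $u_0(x)=\sum_jv_jx_j$. Let $\pi$ be the ME prices of the rivals alone. If the rivals' data do not change between runs, service 0 can read $\pi$ from the broadcast prices by demanding nothing in one run.

**Theorem 3.1.** *Suppose that $R=1$, no service has a limit, and every FN is acceptable to some rival. Then reporting the linear utility with coefficients*

$$\tilde v_j=\sqrt{v_j\pi_j}$$

*guarantees $\frac{19}{27}\mathsf{OPT}$. If some FNs are acceptable to no rival, replace their prices $\pi_j=0$ by any $\eta\in(0,1/M)$. The report then guarantees $(1-M\eta)\frac{19}{27}\mathsf{OPT}$.*

The proof compares the choices of each rival in three markets: without service 0, under this report, and under an arbitrary competing report.

*Proof.* See Appendix A. ∎

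**Remark 1:** Whenever full information would nearly double the utility of service 0, prices alone multiply it by nearly $38/27>1.4$. The guarantee is relative to $\mathsf{OPT}$, and we do not claim that the report beats truth-telling on every instance.

**Remark 2:** The prices $\pi$ are computable in polynomial time [10]. A rounded report $\tilde v$ is the exact geometric-mean report for the nearby values $\tilde v_j^2/\pi_j$. Relative errors of size $\varepsilon$ in the prices or square roots therefore cost only a factor $1-O(\varepsilon)$.

### B. One Fog Node and No Limits

Here utilities are Leontief, with base demands $a_i$. The rivals' total demand

$$d(p)=\sum_{i\ge1}\frac{B_i\,a_i}{p\cdot a_i}$$

is convex in each component. Service 0 can thus optimize over prices and claim what the rivals leave. Let $B=\sum_{i\ge0}B_i$.

**Proposition 3.2.** *If $M=1$ and no service has a limit, then $\mathsf{OPT}$ is the value of the convex program*

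$$\max\ t\quad\text{subject to}\quad ta_0+d(p)\le C,\quad p\cdot C\le B,\quad p\ge0,\quad t\ge0.\tag{3}$$

*A report guaranteeing $(1-\varepsilon)\mathsf{OPT}$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Every attainable $(p,x)$ gives the feasible point $(p,u_0(x))$.

Conversely, let $(p,t)$ be feasible. Scale $p$ up until $p\cdot C=B$, which preserves feasibility. Then $x=C-d(p)$ satisfies $x\ge ta_0$ and $p\cdot x=1$. If service 0 reports base demand $x$ and no limit, then $p$ supports an ME in which its reported utility is 1. Since utilities are unique, every ME gives it exactly $x$.

The feasible set is bounded and has an exact rational separation oracle. Let $\pi$ be ME prices of the rivals alone, and put $\kappa=1/(2B-2)$. The set contains every $(p,t)$ with

$$p\ge(1+\kappa)\pi,\qquad p\cdot C\le B,\qquad 0\le ta_0\le\frac{\kappa}{1+\kappa}C.$$

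As $(1+\kappa)\pi\cdot C=B-\frac12$, it contains a ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method [11] therefore returns a feasible point of the required accuracy. ∎

## IV. Markets Where the Factor One Half Is Optimal

Fix $\varepsilon\in(0,\frac12)$. Call a market *manipulable* if some report guarantees $(2-\varepsilon)\mathsf{TRUE}$, and *safe* if $\mathsf{OPT}\le(1+\varepsilon)\mathsf{TRUE}$. We study two problems, both with full knowledge of the market.

- $\mathrm{Gap}_\varepsilon$: distinguish manipulable markets from safe ones.
- $\mathrm{Find}_\varepsilon$: given a manipulable market, output a report that yields at least $(1+\varepsilon)\mathsf{TRUE}$ in at least one of its MEs.

### A. Several Resource Types

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,\frac12)$, $\mathrm{Gap}_\varepsilon$ is NP-hard, and $\mathrm{Find}_\varepsilon$ has no polynomial-time algorithm unless P = NP, in each of these classes:*

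*(a) $R=2$, no service has a limit, and each rival accepts two FNs;*

*(b) $M=1$, $R$ is part of the input, and limits are allowed.*

*This holds even if all budgets are equal and service 0 values a single good and has no limit.*

In the hard markets, service 0 profits by spending its budget on goods it does not value. The right choice of these goods drives the rivals away from the good it does value, and making that choice amounts to solving Label Cover.

The main step is to make the rivals enforce linear inequalities on prices. The difficulty is that service 0 may also buy the auxiliary goods used for this purpose. We therefore store auxiliary variables in tiny deviations of prices from 1, which a unit budget cannot exploit.

**Lemma 4.2.** *Let $\mathcal K=\{\xi\in\mathbb R^n:E\xi\le f\}\subseteq[0,\Gamma]^n$, where $n\ge2$, the data $E,f$ are integral, and $E$ has no zero row. Suppose that $\Gamma$ bounds the dimensions of $E$ and the absolute values of the data, and that some point satisfies every inequality with slack at least $1/\Gamma$. Let $V$ be a set of coordinates, $\star\in V$, and $\delta\in(0,1)$.*

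*In time polynomial in $\Gamma/\delta$, one can build unit-budget rivals of class (a), or of class (b), with one "visible" good for each $k\in V$ and further auxiliary goods. The function $P(p)=\Phi(p)-p_\star$ is nonnegative and has the following properties.*

1. *For every $\xi\in\mathcal K$ there are prices $p$ with $P(p)\le\delta$, with $p_k=\xi_k$ for $k\in V$, and with all auxiliary prices within $\delta$ of 1.*
2. *If $P(p)\le3$, then all auxiliary prices are within $\delta$ of 1, and some $\xi\in\mathcal K$ satisfies $|p_k-\xi_k|\le\delta$ for all $k\in V$.*

*In class (a), the visible goods lie on distinct FNs.*

*Proof.* Appendix B proves the lemma, and Appendix C derives Theorem 4.1 from it. ∎

### B. One Resource Type with Utility Limits

SSEH [15] is the following statement. For every $\eta>0$ there is $\beta>0$ for which it is NP-hard to distinguish two kinds of regular weighted graphs. In the first, some set containing a $\beta$ fraction of the vertices has edge expansion at most $\eta$. In the second, every such set has expansion at least $1-\eta$.

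**Theorem 4.3.** *Assume SSEH. For every fixed $\varepsilon\in(0,\frac12)$, in markets with $R=1$, utility limits and equal budgets, $\mathrm{Gap}_\varepsilon$ is NP-hard, and $\mathrm{Find}_\varepsilon$ has no polynomial-time algorithm unless P = NP.*

*Proof.* See Appendix D. ∎

**Corollary 4.4.** *Assume P ≠ NP and SSEH. Consider the class of markets defined by allowing a given subset of three features: several FNs, several resource types, and utility limits. A polynomial-time algorithm can guarantee $(\frac12+\alpha)\mathsf{OPT}$ on this class, for some constant $\alpha>0$, if and only if at most one feature is allowed.*

*Proof.* The algorithms are given by Proposition 2.3, Theorem 3.1 with Remark 2, and Proposition 3.2. Conversely, such an algorithm solves $\mathrm{Find}_\varepsilon$ as soon as $(\frac12+\alpha)(2-\varepsilon)\ge1+\varepsilon$. ∎

**Remark 3:** These are worst-case results. They exclude a general efficient method for exploiting leaked data. Particular markets may still be easy to manipulate.

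## V. Numerical Example

The privacy discussion in the appendix of [1] uses two unit-capacity FNs and two unit budgets. The rival has utility $4x_1+x_2$. The manipulator has utility $4x_1+4x_2$, and $\mathsf{TRUE}=4$.

Here $\pi=(\frac45,\frac15)$, so the report of Theorem 3.1 is proportional to $(4,2)$. This is exactly the first misreport exhibited in [1]. It leads to prices $(\frac43,\frac23)$, the bundle $(\frac14,1)$, and utility 5.

Under any report $p_1+p_2\le2$, so the rival buys only at prices of at most $\frac85$ and takes at least $\frac58$ of a unit. Hence $\mathsf{OPT}\le5.5$, and one ME of the report $(4,1)$ attains this value. With a single rival, $\pi$ reveals that rival's utility. Theorem 3.1 shows that the same formula remains effective with any number of rivals.

## VI. Related Work

The fog market and its convex program are due to [1]. Convex programs for linear and Leontief buyers with utility limits appear in [6], and [7] gives an exact polynomial-time algorithm for the linear case.

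Adsul *et al.* [17] formulated the Fisher market game, and Brânzei *et al.* [18] bounded the welfare loss at its equilibria. The incentive ratio of 2 is known for Leontief [2], linear [3] and weak gross substitutes utilities [4]. Later work treats cake cutting [5] and coalitions [24]. Bei *et al.* [5] name both computation and missing information as obstacles to misreporting. These papers bound the gain that exists, whereas we bound the gain that can be found. We know of no earlier tight approximation threshold for this problem.

Computational hardness as a barrier to manipulation goes back to voting theory [19] and has been studied for the probabilistic serial rule [20].

Several of our ingredients have precedents. A square-root rule gives the best response in the proportional-share game, where the rivals' bids are fixed [9]. In Theorem 3.1 the rivals move their spending in response to the report. Equations have been encoded in equilibrium prices to prove hardness for exchange markets [21]. Lemma 4.2 does this within an Eisenberg–Gale market, against a buyer who may trade every good. The passage from two-prover games to bilinear optimization follows [22], [23], and Theorem 4.3 starts from Manurangsi's biclique theorem [16].

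## VII. Conclusion

In linear markets without limits, public prices already yield a good misreport. At a single FN without limits, full data yields a nearly optimal one. Once any two features of the fog market are combined, no efficient algorithm improves on the worst-case guarantee of truth-telling, under the stated complexity assumptions. We leave open the best constant for linear markets, and whether Theorem 4.3 holds without SSEH.

## Appendix

### A. Proof of Theorem 3.1

Let $(p,x)$ come from any ME of the stated report, and let $(p',x')$ be any attainable pair. Let $\mathcal J$ be the set of FNs acceptable to some rival. These FNs have positive prices, and are sold out, in all three markets. For $j\in\mathcal J$ put

$$\rho_j=p_j/\pi_j,\qquad\sigma_j=p'_j/\pi_j.$$

*Prices do not fall.* Let $T\subseteq\mathcal J$ be the set on which $\sigma$ is smallest. A rival that buys in $T$ at prices $\pi$ has all its cheapest FNs in $T$ at prices $p'$, so it spends its whole budget there. Hence $\sum_Tp'_j\ge\sum_T\pi_j$, and $\sigma\ge1$. In the same way, $\rho\ge1$.

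*Normalization.* Let $c$ be the cost of one unit of reported utility at $p$. Then $p_j\ge c\tilde v_j$, with equality if $x_j>0$. Multiplying $v$ by $c^2$ changes no utility ratio, so we may assume

$$v_j\le p_j^2/\pi_j,\quad\text{with equality if }x_j>0.\tag{4}$$

Here $\pi_j=\eta$ for $j\notin\mathcal J$.

*Comparison of the three markets.* For a rival $i$, put $\hat\rho=c_i(p)/c_i(\pi)$ and $\hat\sigma=c_i(p')/c_i(\pi)\ge1$. Let $j,k,l$ be cheapest FNs for $i$ at $\pi,p,p'$ respectively. By the definition of $c_i$,

$$\rho_j\ge\hat\rho,\qquad\sigma_j\ge\hat\sigma,\qquad\rho_k\le\hat\rho,\qquad\rho_l/\sigma_l\ge\hat\rho/\hat\sigma.$$

Consequently,

$$\rho_j\Big(1-\frac1{\sigma_j}\Big)+\frac{\rho_l}{\sigma_l}\ \ge\ \hat\rho\ \ge\ \rho_k.$$

Average over $j,k,l$ according to the rival's spending in the three markets, multiply by $B_i$, and sum over the rivals. Their total spending on FN $j$ is $\pi_j$, $p_j(1-x_j)$ and $p'_j(1-x'_j)$ respectively. We obtain

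$$\sum_{\mathcal J}\pi_j\Big[\rho_j-\frac{\rho_j}{\sigma_j}+\rho_j(1-x'_j)\Big]\ \ge\ \sum_{\mathcal J}\pi_j\rho_j^2(1-x_j).\tag{5}$$

Let $Q=\sum_{j\notin\mathcal J}p_j$. All budgets are spent at $p$, and none is exceeded at $p'$. Hence $Q\ge\sum_{\mathcal J}\pi_j(\sigma_j-\rho_j)$. Combining this with (4) and (5) gives

$$\begin{aligned}
Q+\sum_{\mathcal J}v_jx_j
&\ge\sum_{\mathcal J}\pi_j\Big[\rho_j^2-3\rho_j+\frac{\rho_j}{\sigma_j}+\sigma_j+\rho_jx'_j\Big]\\
&\ge\sum_{\mathcal J}\pi_j\big[\rho_j^2-3\rho_j+2\sqrt{\rho_j}+\rho_jx'_j\big]\\
&\ge\sum_{\mathcal J}\pi_jx'_j\big[\rho_j^2-2\rho_j+2\sqrt{\rho_j}\big].
\end{aligned}$$

The last step uses $x'_j\le1$ and $\rho^2-3\rho+2\sqrt\rho=\sqrt\rho\,(\sqrt\rho-1)^2(\sqrt\rho+2)\ge0$.

By the AM–GM inequality, $\frac8{27}\rho^2+\sqrt\rho+\sqrt\rho\ge2\rho$. The final bracket is thus at least $\frac{19}{27}\rho_j^2$, and (4) yields

$$Q+\sum_{\mathcal J}v_jx_j\ge\frac{19}{27}\sum_{\mathcal J}v_jx'_j.\tag{6}$$

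If $\mathcal J$ contains every FN, the proof is complete.

*The remaining FNs.* For $j\notin\mathcal J$, either $v_j=p_j=0$, or $p_j>0$ and $x_j=1$. In both cases $v_jx_j=v_j=p_j^2/\eta$, so $p_j\le\frac8{27}v_j+\eta$ by AM–GM. Then (6) gives

$$v\cdot x+M\eta\ge\tfrac{19}{27}\,v\cdot x'.$$

The same bound on $p_j$, together with $\rho\ge1$, gives $v\cdot x\ge p\cdot x-M\eta=1-M\eta$. Hence $v\cdot x+M\eta\le v\cdot x/(1-M\eta)$, as required. ∎

### B. Proof of Lemma 4.2

Let $h$ be an integer, chosen as a sufficiently large polynomial in $\Gamma/\delta$. The notation $O^*(\cdot)$ hides factors polynomial in $\Gamma$ and independent of $h$. Put $\varphi(c)=c-1-\ln c\ge0$. Then $\varphi(c)=O((c-1)^2)$ near 1, and $\varphi(c)\le3/K$ implies $c=1+O(K^{-1/2})$ for large $K$.

We use a *repair step*. Suppose $E\xi\le f+\eta\mathbf 1$ with $\kappa=\Gamma\eta\le\frac12$, and let $\xi^\circ$ be the point with slack $1/\Gamma$. Then $\hat\xi=(1-\kappa)\xi+\kappa\xi^\circ$ lies in $\mathcal K$. Since $\xi-\hat\xi=\frac{\kappa}{1-\kappa}(\hat\xi-\xi^\circ)$, we have $\|\xi-\hat\xi\|_\infty=O^*(\eta)$.

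**Class (a).** Put $H=h^2$ and $K=h^3$, and start with the capacity vector $e_\star$. A *signal* is a nonzero bundle supported on one FN.

For signals $b,b'$ on different FNs, a *link from $b$ to $b'$* adds $Kb$ to the capacity vector. It also adds $K$ unit-budget rivals with no limit and the two base demands $b,b'$. Writing $c=p\cdot b$ and $c'=p\cdot b'$, its contribution to $\Phi$ is

$$K\big(c-1-\ln\min\{c,c'\}\big)=K\varphi(c)+K\max\{0,\ln(c/c')\}.\tag{7}$$

Thus $P$ is a sum of nonnegative terms (7). To *tie* two signals is to link them in both directions. The market has three parts.

*Variables.* For each coordinate $k$, create an FN with goods $k$ and $o_k$. Write $o=o_\star$, and tie $e_{o_k}$ to $e_o$ for every $k\ne\star$. Represent $\xi_k$ by the signal

$$b_k=e_{o_k}+e_k/H\quad(k\in V),\qquad b_k=e_k\quad(k\notin V).$$

Represent the constants 0 and 1 by $e_o$ and $(1+1/H)e_o$. Only the goods $k\in V$ are visible.

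*Averaging gates.* A gate has input signals $b,b'$ and a weight $\theta\in[0,1]$. It consists of a new FN with goods $g,g'$, where $e_g$ is tied to $b$ and $e_{g'}$ is tied to $b'$. Its output is the signal $\theta e_g+(1-\theta)e_{g'}$.

*Inequalities.* Rearrange each row of $E\xi\le f$ so that both sides have nonnegative coefficients, and divide by $(n+1)\Gamma$. Assign the remaining weight on each side to the constant 0. Both sides are now convex combinations of the $n$ variables and the two constants. Compute each side by its own chain of $n+1$ gates, using all $n+2$ input signals, possibly with weight zero. Link the left output to the right output.

Every FN has two goods, and every good has positive capacity. For each auxiliary good $g$, some link starts at $e_g$.

For property 1, set $p_{o_k}=1$ for all $k$. Set $p_k=\xi_k$ on $V$ and $p_k=1+\xi_k/H$ off $V$. Price each gate good at the cost of its input signal. Every link then has $c\le c'$ and $c=1+O^*(1/H)$. Hence all auxiliary prices are $1+O^*(1/H)$, and $P=O^*(K/H^2)=O^*(1/h)$.

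For property 2, let $P(p)\le3$. By (7), every link has $c=1+O(K^{-1/2})$ and $c\le c'+O(1/K)$. In particular, all auxiliary prices are $1+O(K^{-1/2})$.

Define the *reading* of a signal $b$ as $H(p\cdot b-p_o)$. Along a link, the reading falls by at most $O(H/K)=O(1/h)$. So each gate averages its input readings with error $O(1/h)$. The two constants have readings $0$ and $p_o=1+O(1/h)$.

Let $\xi_k$ be the reading of $b_k$. Then $\xi_k=p_k+O(1/h)$ for $k\in V$, and the final links give $E\xi\le f+O^*(1/h)\mathbf 1$. The repair step proves property 2.

**Class (b).** Put $K=h^4$ and again start with capacity vector $e_\star$. The single FN holds the visible goods and two auxiliary goods $k^+,k^-$ for every coordinate $k$.

To *impose* $p\cdot b=1$, add $Kb$ to the capacities, together with $K$ unit-budget rivals having base demand $b$ and no limit. This contributes $K\varphi(p\cdot b)$ to $\Phi$. To impose $p\cdot b\le1$, do the same with limit 1. The contribution is then 0 if $p\cdot b\le1$, and $K\varphi(p\cdot b)$ otherwise.

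Write $E=E^+-E^-$ for the positive and negative parts of $E$. Impose

$$\tfrac12(p_{k^+}+p_{k^-})=1\quad\text{for all }k,\qquad p_{k^-}+p_k/h=1\quad\text{for }k\in V.$$

For every row $m$, also impose

$$\sum_k\big(E^+_{mk}p_{k^+}+E^-_{mk}p_{k^-}\big)\le\sum_k|E_{mk}|+f_m/h,$$

after dividing by its right side, which is positive and $O^*(1)$.

For $\xi\in\mathcal K$, the prices $p_k=\xi_k$ on $V$ and $p_{k^\pm}=1\pm\xi_k/h$ give $P=0$. This proves property 1.

If $P(p)\le3$, each imposed condition holds up to $O^*(h^{-2})$. Put $\xi_k=h(p_{k^+}-1)$. Then $p_{k^-}=1-\xi_k/h+O^*(h^{-2})$ for all $k$, and $p_k=\xi_k+O^*(1/h)$ on $V$. Also $E\xi\le f+O^*(1/h)\mathbf 1$. By the repair step, $\xi$ is within $O^*(1/h)$ of $\mathcal K$. Hence $\|\xi\|_\infty\le2\Gamma$, and all auxiliary prices are $1+O^*(1/h)$. This proves property 2. ∎

### C. Proof of Theorem 4.1

A Label Cover instance consists of a biregular bipartite graph on $U\cup W$, an alphabet $\Sigma$, and a map $\ell_{uw}:\Sigma\to\Sigma$ for each edge. Its *value* is the largest fraction of edges with $\ell_{uw}(\alpha_u)=\beta_w$, over all labelings $(\alpha_u),(\beta_w)$. For every $\gamma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value 1 from value at most $\gamma$ [12]–[14].

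Put $\zeta=\varepsilon/4$, $L=\lceil4/\zeta\rceil$ and $\gamma=1/(2L)$. Let $\delta>0$ be a sufficiently small constant depending only on $\zeta$. We build a market with these properties:

- $|\mathsf{TRUE}-1|\le\zeta$;
- if the value is at most $\gamma$, then $\mathsf{OPT}\le1+\zeta$;
- if the value is 1, then some report guarantees $2-\zeta$.

These imply that $\mathrm{Gap}_\varepsilon$ is NP-hard.

**Step 1: the market.** Let $\mathcal K$ consist of the nonnegative vectors $\xi=(\xi_\star,q,\lambda,z)$ satisfying

$$\begin{gathered}
q_{u\alpha}\le\lambda_u+L\,\mathbb E_{w\sim u}\,z_{w,\ell_{uw}(\alpha)}\quad(u\in U,\ \alpha\in\Sigma),\\
\mathbb E_u\lambda_u\le\xi_\star,\qquad\sum_\beta z_{w\beta}\le1-\xi_\star\quad(w\in W).
\end{gathered}\tag{8}$$

Averages are uniform, and $w\sim u$ ranges over the neighbors of $u$.

All coordinates are at most $|U|+L$, and $\xi_\star\le1$. The point with $\xi_\star=\frac12$, $q\equiv\frac18$, $\lambda\equiv\frac14$ and $z\equiv1/(4|\Sigma|)$ has slack at least $1/(8|\Sigma|)$ in every inequality. After clearing denominators, Lemma 4.2 applies with $\Gamma$ polynomial in the instance size.

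Apply it in either class, with $V$ consisting of $\star$ and the coordinates of $q$. Give service 0 the utility $u_0(x)=x_\star$.

**Step 2: a basic inequality.** Call a pair of nonnegative vectors $(p,x)$ *nearly attainable* if $p\cdot x\le1+\delta$ and (1) holds with additive error $\delta$. Attainable pairs have this property.

Fix such a pair and any $\xi'\in\mathcal K$, and let $p'$ be the prices that property 1 assigns to $\xi'$. Then

$$P(p)\le\Phi(p)\le\Phi(p')+p\cdot x+\delta\le2+3\delta\le3.$$

By property 2, the visible prices are within $\delta$ of a point $\xi\in\mathcal K$.

Each auxiliary good satisfies $p'_g\ge(1-2\delta)p_g$. These goods therefore contribute at least $-3\delta$ to $x\cdot(p'-p)$. Using $\Phi(p)\ge p_\star$ and $\Phi(p')\le\xi'_\star+\delta$, we get

$$\sum_{k\in V}x_k(\xi'_k-p_k)\le\xi'_\star-p_\star+5\delta\qquad\text{for all }\xi'\in\mathcal K.\tag{9}$$

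**Step 3: truth-telling.** A truthful service 0 buys only good $\star$, and $p_\star=1/x_\star$. Apply (9) with $\xi'_\star=1$ and all other coordinates zero. This gives $(x_\star-1)^2\le5\delta x_\star$, so $|\mathsf{TRUE}-1|\le\zeta$.

**Step 4: soundness.** Call $p$ a *witness* if

$$p_\star\le1-\zeta/3\qquad\text{and}\qquad\mathbb E_u\max_\alpha p_{u\alpha}>1.$$

*Claim 1. If $(p,x)$ is nearly attainable and $x_\star\ge1+\zeta$, then $p$ is a witness.*

The budget gives $p_\star\le(1+\delta)/(1+\zeta)\le1-\zeta/3$. Suppose the second condition fails. Then $\mathcal K$ contains the point

$$\xi'_\star=1,\qquad q'_{u\alpha}=p_{u\alpha},\qquad\lambda'_u=\max_\alpha p_{u\alpha},\qquad z'=0.$$

For this point, (9) reads $(x_\star-1)(1-p_\star)\le5\delta$. The left side is at least $\zeta^2/3$, a contradiction.

*Claim 2. If the value is at most $\gamma$, the prices of a nearly attainable pair are never a witness.*

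Suppose $p_\star\le1-\zeta/3$, and take $\xi$ from Step 2. Label each $u$ by a maximizer of $\mathbb E_{w\sim u}z_{w,\ell_{uw}(\alpha)}$. Label each $w$ at random, choosing $\beta$ with probability at least $z_{w\beta}/(1-\xi_\star)$. The expected fraction of satisfied edges is at most $\gamma$, so

$$\mathbb E_u\max_\alpha\mathbb E_{w\sim u}z_{w,\ell_{uw}(\alpha)}\le\gamma(1-\xi_\star).$$

By (8) and $L\gamma=\frac12$,

$$\mathbb E_u\max_\alpha p_{u\alpha}\le\delta+\frac{1+\xi_\star}2\le1-\frac\zeta6+\frac{3\delta}2\le1.$$

Together the two claims give $\mathsf{OPT}\le1+\zeta$ when the value is at most $\gamma$.

**Step 5: completeness.** Let $(\alpha_u),(\beta_w)$ satisfy every edge, and let $S$ be the set of visible goods $(u,\alpha_u)$. For an attainable pair, let $\bar p$ be the average price on $S$, and put $X=\sum_{g\in S}x_g$.

By (8), the average of $q$ on $S$ is at most $\xi_\star+L(1-\xi_\star)$. Step 2 therefore gives

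$$\bar p+(L-1)p_\star\le L(1+\delta).\tag{10}$$

Next take $\xi'_\star=0$ and $\lambda'=0$. Let $z'$ be the indicator of the labeling, and let $q'$ equal $L$ on $S$ and 0 elsewhere. This point lies in $\mathcal K$. Since $p\cdot x\le1$, (9) gives

$$LX+p_\star\le1+5\delta.\tag{11}$$

*Class (a).* The visible goods lie on distinct FNs, so service 0 can report the linear utility

$$\frac{x_\star}{L-1}+(L-1)X.$$

In any resulting ME, let $c$ be the cost of a unit of reported utility. Then $p_\star\ge c/(L-1)$ and $\bar p\ge c(L-1)$, so (10) gives $c\le1+\delta$. The reported utility equals $1/c$. By (11),

$$x_\star=\frac{L-1}c-(L-1)^2X\ \ge\ (L-1)\Big[\frac1c+\frac cL-\frac{L-1}L(1+5\delta)\Big].$$

The function $1/c+c/L$ decreases on $(0,1+\delta]$, so it is at least $1-\delta+1/L$ there. Hence $x_\star\ge(L-1)(2/L-6\delta)\ge2-\zeta$.

*Class (b).* Service 0 reports no limit and the base demand

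$$a=\Big(2-\frac1L\Big)e_\star+\frac1{L|U|}\sum_{g\in S}e_g.$$

In any resulting ME, $x=ta$ for some $t>0$, and $LX=t$. By (10) and (11),

$$1=t\Big[\Big(2-\frac1L\Big)p_\star+\frac{\bar p}L\Big]\le t(1+\delta+p_\star)\le t(2-t+6\delta).$$

Thus $(1-t)^2\le6\delta t$, and $x_\star\ge(2-1/L)(1-\sqrt{6\delta})\ge2-\zeta$.

**Step 6: the search problem.** Exact MEs may be irrational, so we show how to test a report using approximate prices. Given a report, let $\Psi(p)=\psi_0(c_0(p))$ be computed from the reported data, and put $F=\Phi+\Psi$.

Let $(p,x)$ come from any ME of the report. By (1), and by (2) applied to service 0, the vector $p$ minimizes both

$$p'\mapsto\Phi(p')-x\cdot p'\qquad\text{and}\qquad p'\mapsto\Psi(p')+x\cdot p'.\tag{12}$$

It therefore minimizes their sum $F$.

Put $s=\delta/3$. We can compute $\hat p$ with $F(\hat p)\le\min F+s^2$ in polynomial time. Indeed, raising all ME prices by $\vartheta=s^2/(2\|C\|_1)$ raises $F$ by at most $s^2/2$. It thus suffices to minimize over the box $\vartheta\le p_g\le(N+2)/C_g$. On this box $F$ is convex, is efficiently computable to any precision, and has Lipschitz constant $2^{\mathrm{poly}}$. So the ellipsoid method applies [11].

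The vector $\hat p$ minimizes each function in (12) within $s^2$. The first of these facts gives (1) for $(\hat p,x)$ with error $s^2\le\delta$. For the second, the definition of $\psi_0$ gives

$$\Psi\big(\hat p/(1+s)\big)\le\Psi(\hat p)+\ln(1+s).$$

Hence $\frac s{1+s}\,x\cdot\hat p\le s+s^2$, that is, $x\cdot\hat p\le(1+s)^2\le1+\delta$. So $(\hat p,x)$ is nearly attainable for every ME bundle $x$ of the report.

Now suppose $\mathrm{Find}_\varepsilon$ has a polynomial-time algorithm. Run it on our market with its time bound, and accept if it returns a report whose $\hat p$ is a witness. If the Label Cover value is 1, some ME of the returned report has $x_\star\ge(1+4\zeta)(1-\zeta)\ge1+\zeta$, and we accept by Claim 1. If the value is at most $\gamma$, we reject by Claim 2. Thus P = NP. ∎

### D. Proof of Theorem 4.3

We use [16, Lemma 9]. Under SSEH, for every $\eta>0$, it is NP-hard to distinguish bipartite graphs with $m$ vertices per side that contain $K_{(1/2-\eta)m,(1/2-\eta)m}$ from those that contain no $K_{\eta m,\eta m}$.

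**Step 1: amplification.** Put $\zeta=\varepsilon/4$. Choose $t$ with $(2/3)^t\le\zeta$, and set $T=3^t$ and $\eta=\zeta/(tT)$. Let $G$ be the bipartite complement of the given graph. In its $t$-th tensor power, two tuples are adjacent when they are adjacent in every coordinate.

Call the sides of this power $U$ and $W$, each of size $n$. We may assume $n\ge2T$. Write $\mu$ for density within a side and $\mathcal N(S)$ for the neighborhood of $S$. The two cases become:

- *Yes:* some $S\subseteq U$ has $\mu(S)\ge1/T$ and $\mu(\mathcal N(S))\le\zeta$.
- *No:* every $S\subseteq U$ with $\mu(S)\ge\zeta/T$ has $\mu(\mathcal N(S))\ge1-\zeta$.

In the first case, $G$ has a set of density at least $\frac13$ whose neighborhood has density at most $\frac23$. Its $t$-th power serves as $S$.

In the second case, any two sets of density at least $k\eta$ on opposite sides of the $k$-th power are joined by an edge. For $k=1$ this is the assumption. For $k>1$, consider in each set the first coordinates whose fibers have density at least $(k-1)\eta$. These coordinates have density at least $\eta$. Choose an adjacent pair of them and apply induction to their fibers. Taking $k=t$ gives the No property.

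**Step 2: the market.** Create an FN of capacity $T/n$ for each $u\in U$ and one of capacity $1/n$ for each $w\in W$. Add a reserve FN $o$ of capacity $K=\lceil(n+1)/\zeta\rceil$. All budgets and base demands equal 1. The services are as follows.

- Each $u\in U$ has an *owner*, with limit $T/n$, that accepts $u$, the neighbors of $u$, and $o$.
- Another $K$ rivals have no limit and accept only $o$.
- Service 0 has no limit and accepts all of $U\cup W$.

Consider an ME under any report. The demand of the $K$ reserve rivals forces $p_o\ge1$. The total budget gives $Kp_o\le K+n+1$, so $p_o\le1+\zeta$. Every owner can therefore afford its limit and receives exactly $T/n$.

Let $U'$ be the set of $u$ whose owner has unit cost below 1, and let $W'=\{w:p_w<1\}$. No edge joins $U\setminus U'$ to $W'$. The owners in $U'$ use only FNs in $U'\cup W'$, and their total demand equals the capacity of $U'$. Writing $x(A)=\sum_{j\in A}x_j$, we get

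$$x(U'\cup W')\le\mu(W').\tag{13}$$

Every FN in $A=(U\setminus U')\cup(W\setminus W')$ has price at least 1. The budget and the capacities give

$$x(A)\le\min\{1,\ T\mu(U\setminus U')+1-\mu(W')\}.\tag{14}$$

**Step 3: truth-telling.** Let $c=1/\mathsf{TRUE}$ be the lowest price on $U\cup W$ in a truthful ME. If $c<1$, service 0 buys only within $U'\cup W'$, and (13) contradicts $\mathsf{TRUE}>1$. If $c>p_o$, no owner uses $U\cup W$. Service 0 must then buy all of it, which it cannot afford. Hence $1/(1+\zeta)\le\mathsf{TRUE}\le1$.

**Step 4: the No case.** Either $\mu(U\setminus U')<\zeta/T$, or $\mu(W')\le\zeta$. In both cases, adding (13) and (14) gives $u_0(x)\le1+\zeta$. This is less than $(1+\varepsilon)\mathsf{TRUE}$, so the market is safe.

**Step 5: the Yes case.** Put $Z=W\setminus\mathcal N(S)$, and let service 0 report the utility $x(S)+\zeta x(Z)$. Take any resulting ME, and let $c>0$ be the cost of a unit of reported utility. All FNs in $S\cup Z$ have positive prices.

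No rival uses $Z$. The owners in $S$ do not accept it. For $u\notin S$, only the owner accepts FN $u$. If $p_u=0$, that owner uses only free FNs. If $p_u>0$, it buys all of FN $u$, which meets its limit. Hence $x(Z)=\mu(Z)\ge1-\zeta$.

If $c>p_o$, the owners in $S$ avoid their own FNs. Service 0 would then have to buy all of $S$, whose capacity is at least 1, at prices above 1. So $c\le1+\zeta$, and

$$x(S)=1/c-\zeta x(Z)\ge1-2\zeta.$$

The report guarantees $2-3\zeta\ge(2-\varepsilon)\mathsf{TRUE}$, so the market is manipulable. This proves the hardness of $\mathrm{Gap}_\varepsilon$.

**Step 6: the search problem.** For $R=1$, the exact ME utilities under any rational report are computable in polynomial time [7]. The ME allocations are the feasible allocations with those utilities, so they form a polytope. A linear program then finds the largest true utility of service 0 over all MEs of the report.

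In the Yes case, a solution to $\mathrm{Find}_\varepsilon$ makes this value exceed $1+\zeta$. In the No case, no report does. A polynomial-time algorithm for $\mathrm{Find}_\varepsilon$ would therefore distinguish the two cases. ∎
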